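\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{\Large\textbf{Note on Proving Greedy Parsing Optimality\\ by Erasing Symbols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A greedy parser cuts a text into dictionary phrases by always taking the longest match. Crochemore, Langiu and Mignosi showed that this minimizes the number of phrases for dynamic dictionaries that are suffix-closed in their strong sense, such as the sliding window of LZ77.

We prove their theorem in four sentences. Write down any parsing and erase its symbols as the greedy parser consumes them: every greedy step removes a phrase. The proof uses only the one-symbol case of the suffix-closed property, exchanges no phrases and compares no positions. It is a position-free form of a counting argument known for unbounded LZ77.
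\end{abstract}

\section*{Introduction}

A dictionary compressor such as LZ77 \cite{lz77} splits a text into phrases and replaces each of them by a reference to a dictionary, which may change while the text is read. When all references have the same cost, a parsing is optimal if it has the fewest phrases. The basic question is then whether the greedy parsing is optimal. We review the answers in order of appearance, with attention to how they were proved.

In '76, Lempel and Ziv \cite[Theorem 1]{lz76} proved optimality for the greedy factorization behind their complexity measure. In '82, Storer and Szymanski \cite[Theorem 10]{ss82} proved it for LZ77 compression with an unbounded dictionary.

In '96, Cohn and Khazan \cite{ck96} proved it for all static suffix-closed dictionaries.

In '12, Crochemore, Langiu and Mignosi \cite{clm12} defined suffix-closed dynamic dictionaries and proved the theorem considered here. Following Cohn and Khazan, they use an \emph{exchange} argument. An optimal parsing is made greedy one phrase at a time. At each stage one finds the phrase that reaches the end of the greedy one, distinguishes cases, builds a new parsing and checks that it is still optimal.

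In '26, Marteau \cite[Theorem IV.2]{marteau} gave an exchange proof for a static dictionary combined with the factors of the processed text. Wu \cite[Appendix C]{wu} recalled, for a sliding window, the standard \emph{stays-ahead} argument: for every $t$, the $t$-th greedy phrase starts no earlier than the $t$-th phrase of another parsing.

In the same year, Inenaga \cite[Lemma 3]{inenaga} reproved the result of Lempel and Ziv by \emph{counting}. If a greedy phrase starts at a position $s$ within a phrase $T[a..b]$ of another parsing, then $T[s..b]$ is admissible, so the greedy phrase ends at or after $b$. Hence at most one greedy phrase starts in $T[a..b]$, a fact already used by Akagi, Funakoshi and Inenaga \cite{afi}. This is the simplest earlier proof we know and the closest to ours. It is written for unbounded LZ77, but it adapts directly to suffix-closed dynamic dictionaries.

\medskip

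All three arguments lay two parsings side by side and compare the positions of their boundaries. The purpose of this note is to remove that comparison. We keep a single row of phrases and apply a single operation to it, the erasure of its first symbol. The hypothesis says that this operation preserves parsings, and the greedy rule says that each step removes a phrase.

The gain over the exchange proof is substantial. The gain over the adapted counting proof is small, and we do not claim to improve on its length or to have a new charging scheme. Both proofs charge a greedy phrase to the phrase in which it starts. Ours needs no endpoints, looks only at the leftmost phrase, and uses the hypothesis for one symbol only; in return it maintains an invariant. That invariant is a form of the folklore fact that truncating a parsing gives a parsing (see \cite[Lemma III.8]{marteau} for a static instance).

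Section~\ref{sec:dict} gives the definitions and checks the one-symbol condition for LZ77. Section~\ref{sec:opt} proves the theorem from the definitions alone.

\section{Suffix-Closed Dictionaries and Matches}\label{sec:dict}

Let $T=T[0..n-1]$ be a text. A \emph{dynamic dictionary} $D$ assigns a set of words $D_i$ to each time $i$, that is, to the moment when $i$ symbols have been consumed. As in \cite{clm12}, the same sets $D_i$ serve for all parsings of $T$.

A \emph{match} at position $i$ is a nonempty prefix of $T[i..n-1]$ that belongs to $D_i$. A \emph{parsing} of $T$, or of a suffix of $T$, is a factorization of it into \emph{phrases}, each of which is a match at the position of $T$ where it starts. The empty suffix has a parsing with no phrases. A parsing of $T$ is \emph{optimal} if no parsing of $T$ has fewer phrases.

The \emph{greedy parser} starts at position $0$ and, in one \emph{step}, consumes the longest match at its current position. If it reaches the end of $T$, the matches it has consumed form the \emph{greedy parsing}.

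The hypothesis of \cite{clm12}, also called the strong suffix-closed property there, is the following.

\begin{definition}[\cite{clm12}]\label{def:closed}
A dynamic dictionary $D$ is \emph{suffix-closed} if, whenever $w\in D_i$ and $0\le k<|w|$, deleting the first $k$ symbols of $w$ gives a word of $D_i\cap D_{i+k}$.
\end{definition}

Taking $k=1$ gives the only condition we need. For a symbol $a$ and a nonempty word $w$,
\begin{equation}\tag{$*$}\label{eq:one}
\text{if $aw$ is a match at $i$, then $w$ is a match at $i+1$.}
\end{equation}

For LZ77 this condition can be checked directly. Fix a window size $h$ and a length limit $\ell$, either of which may be infinite. A \emph{copy} at time $i$ is the empty word, or a word of length at most $\ell$ that occurs in $T$ at position $i-d$ for some offset $1\le d\le\min(h,i)$. If overlaps are forbidden, its length must also be at most $d$. Since the first symbol of $T$ cannot be copied, explicit symbols are needed too. By an \emph{LZ77 dictionary} we mean either of the two usual forms:
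\begin{itemize}
\item $D_i$ consists of the copies at time $i$ and all single symbols;
\item $D_i$ consists of the words $vb$, with $v$ a copy at time $i$ and $b$ a symbol.
\end{itemize}

\begin{proposition}\label{pro:lz}
Every LZ77 dictionary satisfies \eqref{eq:one}.
\end{proposition}

\begin{proof}
If $av$ is a copy at time $i$, then $v$ is a copy at time $i+1$, since it is shorter and occurs at the same offset. This settles the first form. In the second, a match of length at least two is $avb$ with $av$ a copy at time $i$, and so $vb\in D_{i+1}$.
\end{proof}

\section{Greedy Parsing Optimality by Erasure}\label{sec:opt}

The next statement contains Theorem 2.1 of \cite{clm12}. Single symbols are not assumed to be in the dictionary, so it also asserts that the greedy parser does not get stuck.

\begin{theorem}\label{the:main}
Let $D$ be suffix-closed, or merely satisfy \eqref{eq:one}. If $T$ has a parsing with $p$ phrases, then the greedy parser consumes $T$ in at most $p$ steps. Thus, whenever $T$ has a parsing, the greedy parsing exists and is optimal.
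\end{theorem}

\begin{proof}
Write the $p$ phrases in a row and run the greedy parser, erasing the symbols from the row one by one as they are consumed.
The row is always a parsing of the unread text, because an erasure touches only the leftmost phrase, which disappears or, by \eqref{eq:one}, is still a match.
So, until the row is empty, its leftmost phrase is a possible choice for the next step, and that step, taking the longest match, erases all of it.
After at most $p$ steps the row is empty.
\end{proof}

Figure~\ref{fig:erase} shows the process on an example.

\begin{figure}[ht]
\centering
\begin{tabular}{c@{\qquad}r@{\qquad}c}
greedy step & row & phrases left\\ \hline
      & $ab\mid ab\mid a\mid b\mid a$ & 5\\
$aba$ & $b\mid a\mid b\mid a$         & 4\\
$ba$  & $b\mid a$                     & 2\\
$ba$  & empty                         & 0
\end{tabular}
\caption{The greedy parser erases a parsing of $T=abababa$ over the static suffix-closed dictionary $\{a,b,ab,ba,aba\}$. The first step removes one phrase and shortens the next one from $ab$ to $b$.}
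\label{fig:erase}
\end{figure}

\begin{corollary}
For the LZ77 dictionaries of Section~\ref{sec:dict}, with a bounded or unbounded window and with or without overlaps, the greedy parsing of every text exists and is optimal.
\end{corollary}

Indeed, the single symbols of $T$ form a parsing, and Theorem~\ref{the:main} applies by Proposition~\ref{pro:lz}.

\medskip

As in \cite{clm12}, optimality refers to the number of phrases; for variable-length codes see \cite{fnv}. Formats with a minimum match length, or with a window that depends on the match length, need not satisfy \eqref{eq:one}, and the corollary does not cover them (see \cite[Appendix C]{wu}).

\end{document}
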